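# HOW MANY INNER SAMPLES DOES VALUE-AT-RISK NEED? THE EXACT RESOLUTION OF NESTED SIMULATION UNDER A VARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite inner sample size is known to suffice for nested simulation when Value-at-Risk (VaR) is required only up to a tolerance $\Delta$. We determine how small it can be. We assume a known bound $\sigma^2$ on the inner variance and consider procedures that use only the inner outputs from $n$ scenarios, with $m$ samples each. As $m\to\infty$ with $n\ge m^{1+a}$ for some $a>0$, the optimal length of a confidence interval valid under this bound alone is asymptotic to $2\pi\sigma/N$. The explicit quantity $N$ is approximately $\sqrt{m\log(n/\sqrt m)}$ for moderate $n$, and equals $m$ once $n\ge4^m\sqrt m$. This length is attained at every model whose loss density is continuous and positive at VaR, and at one such model it cannot be improved. With unlimited scenarios, the worst-case inner sample size needed to certify a small tolerance $\Delta$ is therefore asymptotic to $2\pi\sigma/\Delta$. The proof shows that $m$ inner samples reveal the characteristic function of the loss up to frequency $m/\sigma$, even under unknown, scenario-dependent and heavy-tailed noise.

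## 1 INTRODUCTION

The loss of a derivatives portfolio is usually a conditional expectation $L=\mathbb E[Y|X]$, where $X$ is a risk scenario and $Y$ is a discounted cash flow. Nested simulation draws $n$ scenarios and then $m$ values of $Y$ in each. Replacing each loss by an inner sample mean introduces an error of order $m^{-1/2}$, and the choice of $m$ is the basic design question.

Under smoothness conditions, Gordy and Juneja (2010) showed that the resulting bias in VaR has order $1/m$. Jochmans and Weidner (2024) reduce it to order $1/m^2$ under further conditions. Sequential and multilevel methods lower the total budget by giving some scenarios increasingly many samples (Broadie et al. 2011; Giles and Haji-Ali 2019; Crépey et al. 2026). For the variance of $L$, in contrast, a bounded inner sample size is enough. This is the "one-and-a-half-level" simulation of Sun et al. (2011).

Kuang et al. (2024) brought that idea to VaR. They round the usual estimator to a lattice of mesh $\Delta$ and prove that its error decays exponentially in $n$ once $m$ exceeds a threshold $m_0$. If $d$ is the distance from VaR to the nearest rounding boundary, their general bound on $m_0$ is at least of order $d^{-3}$. In their normal example, $m_0$ has order $1/d$ when that boundary lies in the direction of the bias. Their threshold depends on unknown features of the model, and it concerns one estimator. This leaves the underlying question open: how precisely can any procedure determine VaR from $m$ inner samples per scenario?

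We answer this question, with the exact asymptotic constant, under a known bound $\sigma^2$ on the inner variance and for procedures that use only inner outputs. Theorem 1 gives the optimal worst-case length of a confidence interval for large $m$ and all $n\ge m^{1+a}$. For large enough $n$ the length is asymptotic to $2\pi\sigma/m$, although a single scenario loss is known only to within order $\sigma/\sqrt m$. The main tool is Theorem 2, which estimates $e^{i\omega L}$ with exponentially small bias for frequencies almost up to $m/\sigma$. Theorem 3 returns to the criterion of Kuang et al. (2024). Under their smoothness assumptions it reduces the threshold to $O(d^{-1/3})$.

The closest results concern Bernoulli observations. For these, Tian et al. (2017) recover the law of the success probability with Wasserstein error of order $1/m$. Vinayak et al. (2019) obtain order $1/\sqrt{m\log n}$ when $m$ lies between $\log n$ and a small power of $n$. Both papers prove matching lower bounds, and the two limiting orders in our formula are theirs. We show that these orders govern VaR under arbitrary finite-variance noise, and we find the constant and the full transition between them. Wang et al. (2022) study quantiles under Gaussian noise of known variance. Confidence intervals based on screening scenarios are due to Lan et al. (2010) for expected shortfall and Zhu et al. (2025) for VaR.

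We also borrow the idea of localizing before polynomial approximation (Han et al. 2018). The order $\sigma/m$ for general noise was suggested to us by quantum mean estimation (Kothari and O'Donnell 2023) and the polynomial method (Beals et al. 2001). Our proofs use no quantum results.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples and Section 5 concludes. Complete proofs are in the appendices.

## 2 PROBLEM FORMULATION

A *model* is a joint law of $(X,Y)$ in which $Y$ has a finite conditional mean $L=L(X)$. Let $F$ be the distribution function of $L$. For a fixed $\alpha\in(0,1)$, VaR is
$$v=\inf\{t:F(t)\ge\alpha\}.$$

The data are $Y_{ij}$, for $i\le n$ and $j\le m$. The rows come from independent scenarios $X_i$, and the entries of row $i$ are conditionally independent copies of $Y$ given $X_i$. An *$(n,m)$-procedure* is a possibly randomized function of this array. This includes every sequential rule that uses at most $n$ scenarios and at most $m$ samples in each, and that acts on the inner outputs. It excludes regression on the scenarios $X_i$.

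Let $\mathbb Z^\Delta=\Delta\mathbb Z$. Following Kuang et al. (2024), the *indifference set* $Q^\Delta$ consists of the one or two points of $\mathbb Z^\Delta$ nearest to $v$, and
$$\mathrm{MSE}^\Delta(\hat v)=\mathbb E[\mathrm{dist}^2(\hat v,Q^\Delta)].$$

A user also needs to know whether the tolerance has been met. We say that a procedure *certifies* tolerance $\Delta$ when it returns a valid confidence interval of length at most $\Delta$. The midpoint is then within $\Delta/2$ of $v$, at the stated confidence.

To describe the answer, define
$$I(\lambda)=(1+\lambda)\log(1+\lambda)+(1-\lambda)\log(1-\lambda)=\sum_{j\ge1}\frac{\lambda^{2j}}{j(2j-1)},\qquad 0\le\lambda\le1 .$$
This function is increasing and convex, with $\lambda^2\le I(\lambda)\le\lambda^2\log4$ and $I(1)=\log 4$. Put $\ell=\log(n/\sqrt m)$. For $\ell>0$, define $N=N(n,m)\in(0,m]$ by
$$mI(N/m)=\min\{\ell,\ m\log4\}.\tag{1}$$
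Thus $N\sim\sqrt{m\ell}$ when $\ell/m\to0$, and $N=m$ when $n\ge4^m\sqrt m$.

## 3 THEORETICAL RESULTS

We use two assumptions, which together are Assumption 1 of Kuang et al. (2024). Here the variance bound is supplied to the procedure.

**Assumption 1** $\mathrm{Var}(Y|X)\le\sigma^2$ almost surely, where $\sigma>0$ is known.

**Assumption 2** $L$ has a density $f$ that is continuous and positive at $v$.

Let $\mathcal M_\sigma$ be the class of models satisfying Assumption 1. A model satisfying both assumptions is called *regular*.

**Theorem 1** Fix $a>0$ and $\varepsilon\in(0,1)$, and let $n\ge m^{1+a}$.

(a) There are an $(n,m)$-procedure returning an interval $J$ and a constant $c>0$ such that, for all large $m$,
$$\sup_{\mathcal M_\sigma}\mathbb P(v\notin J)\le e^{-n^c}.$$
For each regular model and all large $m$, depending on the model,
$$\mathbb P\left(J\subset\left[v-(1+\varepsilon)\frac{\pi\sigma}N,\ v+(1+\varepsilon)\frac{\pi\sigma}N\right]\right)\ge1-e^{-n^c}.$$
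For each fixed such $m$, both failure probabilities decay exponentially in $n$.

(b) There is a regular model, depending only on $\alpha$ and $\sigma$, with the following property. Suppose an $(n,m)$-procedure returns an interval $J$ with coverage at least $1-\delta$ at every regular model. Then at this model, as $m\to\infty$,
$$\mathbb P\left(J\supset\left[v-(1-\varepsilon)\frac{\pi\sigma}N,\ v+(1-\varepsilon)\frac{\pi\sigma}N\right]\right)\ge1-2\delta-o(1).$$
The $o(1)$ term is zero if $m$ is large and $n\ge4^m\sqrt m$.

The optimal length $2\pi\sigma/N$ involves neither $\alpha$ nor $f(v)$. Letting $n$ grow gives the threshold for one-and-a-half-level simulation.

**Corollary 1** Fix $\varepsilon\in(0,1)$.

(a) Take any regular model, any sufficiently small $\Delta$, and any fixed $m\ge(1+\varepsilon)2\pi\sigma/\Delta$. There is an interval that misses $v$ with probability $O(e^{-Cn})$, uniformly over $\mathcal M_\sigma$, for some $C>0$. At the given model, its length exceeds $\Delta$ with probability $O(e^{-Cn})$.

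(b) Take the model of Theorem 1(b), any sufficiently small $\Delta$, any $m\le(1-\varepsilon)2\pi\sigma/\Delta$, and any $n$. Every interval with coverage at least $1-\delta$ at all regular models has length greater than $\Delta$ with probability at least $1-2\delta$.

*Proof.* Apply Theorem 1 with $\varepsilon/2$ and $N=m$. For (b), a procedure may ignore data, so we may first increase $m$ to $\lfloor(1-\varepsilon)2\pi\sigma/\Delta\rfloor$ and $n$ beyond $4^m\sqrt m$. □

The upper bound rests on a statement about a single scenario.

**Theorem 2** For each $\varepsilon\in(0,1)$ there are $c>0$ and $m_1$ with the following property. If $m\ge m_1$ and $|\omega|\le(1-\varepsilon)m/\sigma$, there is a bounded, randomized, complex-valued statistic $g_\omega$ of $m$ independent observations such that
$$|\mathbb Eg_\omega-e^{i\omega\mu}|\le e^{-cm},\qquad \mathbb E|g_\omega|^2\le2\exp\{(1+\varepsilon)\,mI(\sigma|\omega|/m)\}$$
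for every law with mean $\mu\in\mathbb R$ and variance at most $\sigma^2$.

When $\sigma|\omega|$ is small relative to $m$, the second exponent is about $\sigma^2\omega^2/m$. This is the exponent for deconvolving Gaussian noise of known variance $\sigma^2/m$. At this level of precision, unknown shape and heavy tails cost nothing.

If $F$ is smooth and only a point estimate is required, fewer inner samples suffice. Let $d$ be the distance from $v$ to the nearest rounding boundary $(j+\frac12)\Delta$ other than $v$ itself.

**Theorem 3** Let $s\ge1$ be an integer.

(a) There is an $(n,m)$-estimator $\tilde v\in\mathbb Z^\Delta$, depending only on $\alpha,\sigma,\Delta$, with the following property. Suppose the model is regular and $F$ has $s$ bounded derivatives near $v$. Then there are $m_1$ and $C$, independent of $\Delta$, such that every fixed $m\ge\max\{m_1,Cd^{-1/s}\}$ gives
$$\mathrm{MSE}^\Delta(\tilde v)=O(e^{-C_mn})\quad\text{for some }C_m>0 .$$

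(b) The order $d^{-1/s}$ cannot be improved. Given $\Delta$, for all large $m$ there are two regular models with $d\ge cm^{-s}$ and disjoint indifference sets whose data have the same law for every $n$. On a fixed neighborhood of their VaRs, their densities are bounded below and the first $s$ derivatives of $F$ are bounded, uniformly in $m$.

The smoothness condition of Gordy and Juneja (2010), adopted by Kuang et al. (2024), gives $f$ a bounded second derivative. It therefore falls under the case $s=3$.

**Proof Sketch**

Suppose first that $Y$ is nearly centered and takes values $y_1,\dots,y_K$ with probabilities $p_j=x_j^2$. The phase $\omega\mu=\omega\sum_jy_jx_j^2$ has gradient of length at most about $2\sigma|\omega|$ in $x$. So $e^{i\omega\mu}$ is close to a polynomial of degree $2\sigma|\omega|$ in $x$, and hence of degree $\sigma|\omega|$ in $p$. A bounded polynomial of degree $k\le m$ has an unbiased estimator with second moment roughly $e^{mI(k/m)}$. A pilot sample supplies the centering, and a Poisson product handles the part of $Y$ lost in discretization.

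Next we bound the indicator of $\{L\le t\}$ above and below by trigonometric polynomials with frequencies up to $N/\sigma$. The best such bounds displace the quantile by $\pi\sigma/N$. They are needed only for the scenarios near $t$, which form a fraction of about $m^{-1/2}$. Balancing variance against the required accuracy gives (1). The lower bound hides an oscillation of frequency just above $N/\sigma$ in the law of $L$.

## 4 EXAMPLES

### 4.1 A Simple Example

The model in Theorem 1(b) is as follows. Put $\rho=\min\{\alpha,1-\alpha\}$.

- With probability $\alpha-\rho/2$, $Y=L$ is uniform on $[-3\sigma,-2\sigma]$.
- With probability $1-\alpha-\rho/2$, $Y=L$ is uniform on $[2\sigma,3\sigma]$.
- With probability $\rho$, $L=\sigma\sin\Theta$ with $\Theta$ uniform on $[-\pi/2,\pi/2]$, and $Y=\pm\sigma$ has conditional mean $L$.

This model is regular, with $v=0$. It shows where $2\pi$ comes from. The law of the data depends only on the first $m$ moments of $\sin\Theta$. These are unchanged if $\Theta$ is made uniform on the $R>m$ angles $\pi/2+2\pi j/R$. If $R\equiv2\pmod4$, no loss then lies strictly between $\pm\sigma\sin(\pi/R)$. An arbitrarily small change in the mixture weights places VaR at either end of this gap.

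### 4.2 The Outer Sample Size

The following values are evaluations of (1) at $m=100$, not simulation results.

| $n$ | $10^4$ | $10^8$ | $\ge1.7\times10^{61}$ |
|---|---|---|---|
| $N(n,100)$ | $\approx26$ | $\approx40$ | $100$ |

The resolution $2\pi\sigma/m$ is thus a limit on identification, and reaching it requires exponentially many scenarios. At polynomial sample sizes, the relevant form of Theorem 1 is the length $2\pi\sigma/\sqrt{m\log(n/\sqrt m)}$.

## 5 CONCLUSIONS

Under a known variance bound, we have found the exact asymptotic worst-case resolution of nested simulation for VaR when only inner outputs are used and $n\ge m^{1+a}$. It identifies $2\pi\sigma/\Delta$ as the inner sample size needed to certify a small tolerance, and it gives the price in scenarios for working near that limit.

The results are asymptotic in $m$, and the high-frequency construction has large constants. The lower bound is a worst-case statement, so particular noise laws may allow more. It limits the number of scenarios and the largest inner sample size, rather than the total budget of an unequal allocation.

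## A PROOF OF THEOREM 2

In all appendices we rescale so that $\sigma=1$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they do not depend on $n$, $m$, $\omega$ or $t$.

The first lemma is the median-of-means bound (Nemirovsky and Yudin 1983).

**Lemma 1** Split $bk$ i.i.d. variables of variance at most $V$ into $k$ blocks of size $b$. The median of the block means is within $4\sqrt{V/b}$ of the mean, except with probability at most $2^{-k}$.

*Proof.* By Chebyshev's inequality, each block mean misses with probability at most $1/16$. At least $k/2$ of them miss with probability at most $2^k16^{-k/2}$. □

The second lemma truncates the Poisson estimator (Bhanot and Kennedy 1985; Beskos et al. 2006).

**Lemma 2** Fix $\eta\in(0,1)$, $\theta,\gamma>0$ and $r\in(1,2]$, and put $\nu=\theta m$. Let $Z_1,Z_2,\dots$ be i.i.d. copies of a real variable $Z$, and let $S$ be an independent Poisson variable with mean $\nu$. Define
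$$\Pi=\prod_{j\le S}\Big(1+\frac{i\omega Z_j}\nu\Big),\qquad \Pi^\circ=\Pi\,\mathbb I\{S\le(1+\eta)\nu,\ |\Pi|\le e^{\gamma m}\},$$
and suppose $\Lambda=\nu^{1-r}|\omega|^r\,\mathbb E|Z|^r$ is finite. Then $\mathbb E|\Pi^\circ|^r\le e^\Lambda$. There are $\zeta,c>0$, depending only on the fixed parameters, such that for large $m$, $\Lambda\le\zeta m$ implies
$$|\mathbb E\Pi^\circ-e^{i\omega\mathbb EZ}|\le e^{-cm}.$$

*Proof.* The Poisson generating function gives $\mathbb E\Pi=e^{i\omega\mathbb EZ}$. Since $(1+x^2)^{r/2}\le1+|x|^r$, it also gives $\mathbb E|\Pi|^r\le e^\Lambda$. Chernoff's bound gives $\mathbb P(S>(1+\eta)\nu)\le e^{-\eta^2\nu/3}$. By the inequalities of Markov and Hölder,
$$\mathbb E|\Pi-\Pi^\circ|\le e^{\Lambda-(r-1)\gamma m}+e^{\Lambda/r-(1-1/r)\eta^2\nu/3}.$$
This is exponentially small when $\zeta$ is small. □

**Lemma 3** Fix $y_1,\dots,y_K\in\mathbb R$ and $\eta\in(0,1)$. For all large $\omega$ there is a polynomial $q$ on the probability simplex, of degree at most $k=\lfloor(1+4\eta)\omega\rfloor$, such that $|q|\le\omega^C$ on the whole simplex and
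$$\Big|q(p)-e^{i\omega\sum_jy_jp_j}\Big|\le e^{-c\omega}\quad\text{whenever }\sum_jy_j^2p_j\le(1+\eta)^2.$$

*Proof.* Put $z_j=1-i\omega y_j$ and $u(x)=\exp\{1-\sum_jz_jx_j^2\}$ for $x\in\mathbb R^K$. On the unit sphere, $u(x)=\exp\{i\omega\sum_jy_jx_j^2\}$. Write $u(x)=\int e^{i\xi\cdot x}\hat u(\xi)\,d\xi$. The function $\hat u$ is integrable, and $|\hat u|\le(2\pi)^{-K}\|u\|_1\le C$.

Let $\varphi$ be the centered Gaussian density with covariance $\omega$ times the identity. Let $\psi$ be the convolution of $\varphi$ with the indicator of the centered ball of radius $R_0=2(1+2\eta)\omega$. Set
$$u_1(x)=\int e^{i\xi\cdot x}\hat u(\xi)\psi(\xi)\,d\xi .$$
Then $|u_1|\le C\int\psi\le C\omega^K$.

*Step 1: $u_1$ approximates $u$.* By Fubini's theorem, $u(x)-u_1(x)=\int_{|\zeta|>R_0}V(x,\zeta)\,d\zeta$, where
$$V(x,\zeta)=\int e^{i\xi\cdot x}\hat u(\xi)\varphi(\xi-\zeta)\,d\xi=(2\pi)^{-K}\int u(x+h)e^{-i\zeta\cdot h-\omega|h|^2/2}\,dh .$$
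Put $A_j=\omega/2+z_j$ and $e_j=\zeta_j-2\omega y_jx_j$. Evaluating the Gaussian integral gives
$$V(x,\zeta)=(2\pi)^{-K}u(x)\prod_j\sqrt{\frac\pi{A_j}}\exp\Big\{\frac{(2x_j+ie_j)^2}{4A_j}\Big\}.$$
We have $\mathrm{Re}(1/A_j)\ge c/\omega$ and $|1/A_j|\le2/\omega$. Hence, for $|x|=1$,
$$|V(x,\zeta)|\le C\exp\Big\{-\frac c\omega\sum_je_j^2\Big\}.$$
If $\sum_jy_j^2x_j^2\le(1+\eta)^2$ and $|\zeta|>R_0$, then $(\sum_je_j^2)^{1/2}\ge2\eta\omega$. Integrating over $\zeta$ gives $|u(x)-u_1(x)|\le e^{-c\omega}$ at all such points of the sphere.

*Step 2: a polynomial approximates $u_1$.* Put $R_1=2(1+3\eta)\omega$. The Gaussian tail gives $\int_{|\xi|>R_1}\psi\le e^{-c\omega}$.

For $|\xi|\le R_1$, shift the contour in the Fourier coefficients of $\theta\mapsto e^{i|\xi|\cos\theta}$. This bounds the $j$th Chebyshev coefficient of $t\mapsto e^{i|\xi|t}$ by $2e^{R_1\sinh\tau-j\tau}$ for every $\tau>0$. With a small fixed $\tau$, truncation at degree $2k$ has error at most $e^{-c\omega}$ on $[-1,1]$.

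Substitute $t=\xi\cdot x/|\xi|$ and integrate against $\hat u\psi$ over $0<|\xi|\le R_1$. The result is a polynomial in $x$ of degree at most $2k$ that is within $e^{-c\omega}$ of $u_1$ on the whole sphere. Average it over all sign changes of the coordinates. These changes preserve both $u$ and the constraint, and the average is a polynomial of degree at most $k$ in $p_j=x_j^2$. □

The spectrum in the next lemma is known (see Khare and Zhou 2009). We include its short derivation.

**Lemma 4** Let $p$ be Dirichlet$(\beta,\dots,\beta)$ with $K$ coordinates. Given $p$, let $\Xi$ be multinomial$(m,p)$. Define $Tq=\mathbb E[q(p)|\Xi]$, with adjoint $T^*g=\mathbb E[g(\Xi)|p]$. On polynomials of degree $k$ that are orthogonal to all lower degrees, $T^*T$ is multiplication by
$$s_k^2=\prod_{j=0}^{k-1}\frac{(m-j)_+}{m+K\beta+j}.$$
Two consequences hold for $1\le k\le m$.

(a) Every polynomial $q$ of degree at most $k$ has an unbiased estimator $g(\Xi)$ with
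$$\sup|g|\le e^{K/2}(m+1)^{K/2}e^{mI(k/m)/2}\sup|q| .$$

(b) If $K=2$ and $\beta=1/2$, then $s_k^2\le e^{-mI((k-1)/m)}$.

*Proof.* The posterior of $p$ is Dirichlet. So $T$ sends a monomial of degree $k$ to a product of rising factorials of the $\Xi_i+\beta$, divided by $\prod_{j<k}(m+K\beta+j)$. The multinomial factorial moments then show that $T^*T$ sends the monomial to $s_k^2$ times itself, plus terms of lower degree. Self-adjointness gives the first claim. Note that $s_k$ is nonincreasing in $k$.

For (a), take $\beta=1$ and $g=T(T^*T)^{-1}q$, with the inverse taken on polynomials of degree at most $k$. Then $T^*g=q$ and $\|g\|_2\le\|q\|_2/s_k$. The vector $\Xi$ is uniform on at most $(m+1)^K$ points, so $\sup|g|\le(m+1)^{K/2}\|g\|_2$. Since $I'(\lambda)=\log\frac{1+\lambda}{1-\lambda}$ is increasing,
$$\log s_k^{-2}\le K+\sum_{j<k}I'(j/m)\le K+mI(k/m).$$

For (b), $\log s_k^{-2}\ge\sum_{j<k}I'(j/m)\ge mI((k-1)/m)$. □

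We now prove Theorem 2. By conjugation, assume $\omega\ge0$, and put $\lambda=\omega/m$. Choose $\eta\in(0,1/8]$ so small that
$$\frac{1+\eta^2}{1-2\eta}\le1+\varepsilon,\qquad(1+8\eta)(1-\varepsilon)\le1,$$
$$I((1+8\eta)x)\le(1+\varepsilon/2)I(x)\quad\text{for }0\le x\le1-\varepsilon .\tag{2}$$
This is possible because $I(x)/x^2$ extends to a continuous positive function on $[0,1]$.

*The pilot.* Apply Lemma 1 to the first $\lfloor\eta m\rfloor$ observations, with block size $\lceil16/\eta^2\rceil$. The resulting $\hat\mu$ satisfies $|\hat\mu-\mu|\le\eta$ except with probability $e^{-\kappa m}$, where $\kappa>0$ depends only on $\eta$. Call the pilot *good* when this inequality holds.

Condition on the pilot, and write $W=Y-\hat\mu$ for a later observation. For a good pilot, $\mathbb EW^2\le1+\eta^2$. We estimate $e^{i\omega\mathbb EW}$ and multiply by $e^{i\omega\hat\mu}$.

*Low frequencies.* Apply Lemma 2 with $Z=W$, $r=2$, $\theta=1-2\eta$ and $\gamma=\kappa/4$. This uses at most $(1-\eta)m$ further observations. Set $g_\omega=e^{i\omega\hat\mu}\Pi^\circ$. For a good pilot,
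$$\Lambda\le(1+\varepsilon)m\lambda^2\le(1+\varepsilon)mI(\lambda).$$
Choose $\lambda_0\in(0,1)$ with $2\lambda_0^2\le\zeta$. For $\lambda\le\lambda_0$, the conditional bias is then exponentially small. Bad pilots add at most $2e^{-3\kappa m/4}$ to the bias and $e^{-\kappa m/2}$ to the second moment. Both claims follow.

*High frequencies.* Let $\lambda_0<\lambda\le1-\varepsilon$, and now put $\gamma=\min\{\kappa/4,\ \varepsilon I(\lambda_0)/8\}$. For a large integer $M$, let $Q(W)$ be $W$ clipped to $[-M,M]$ and rounded toward zero to a multiple of $1/M$. Put $Z=W-Q(W)$. Then
$$|Q(W)|\le|W|,\qquad|Z|\le|W|,\qquad|Z|\le\frac1M+\frac{W^2}{4M}.$$
For a good pilot, the Cauchy–Schwarz inequality gives
$$\mathbb E|Z|^{3/2}\le(\mathbb E|Z|\,\mathbb EZ^2)^{1/2}\le2/\sqrt M .$$

Apply Lemma 2 to $Z$ with $r=3/2$ and $\theta=\eta/2$, using at most $\lfloor\eta m\rfloor$ fresh observations. Here $\Lambda\le m\sqrt{8/(\eta M)}$. Fix $M$ so large that this is at most $\zeta m$, with the $\zeta$ belonging to these parameters. Then $|\Pi^\circ|\le e^{\gamma m}$ always, and for a good pilot $\Pi^\circ$ estimates $e^{i\omega\mathbb EZ}$ with exponentially small bias.

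Let $y_1,\dots,y_K$ be the grid values of $Q$, and let $p$ be the law of $Q(W)$. Take $q$ and $k$ from Lemma 3. There remain $m'=m-2\lfloor\eta m\rfloor$ observations, and $k/m'\le(1+8\eta)\lambda\le1$. By Lemma 4(a) and (2), these observations give an unbiased estimator $g$ of $q(p)$ with
$$|g|^2\le m^C\exp\{(1+\varepsilon/2)mI(\lambda)\}.$$

Set $g_\omega=e^{i\omega\hat\mu}g\,\Pi^\circ$. Since $2\gamma\le\varepsilon I(\lambda)/4$, the second-moment bound holds pointwise for large $m$.

Given the pilot, $g$ and $\Pi^\circ$ are independent, so the conditional mean of $g_\omega$ is $e^{i\omega\hat\mu}q(p)\,\mathbb E\Pi^\circ$. For a good pilot, $\sum_jy_j^2p_j\le1+\eta^2$. The conditional mean is then within $e^{-cm}$ of
$$e^{i\omega(\hat\mu+\mathbb EQ(W)+\mathbb EZ)}=e^{i\omega\mu}.$$
For any pilot its modulus is at most $m^Ce^{\gamma m}$. Bad pilots therefore add at most $m^Ce^{-3\kappa m/4}$ to the bias. □

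## B PROOF OF THEOREM 1

All estimates below are uniform in $n\ge m^{1+a}$. From (1),
$$\ell\ge\tfrac12\log n,\qquad c\,m\log m\le N^2\le m\ell .\tag{3}$$

### B.1 Screening

Put $w=(\log m)^2/\sqrt m$. In each scenario, let $\tilde L$ be the median of $\lceil(\log m)^2\rceil$ block means, with block size $\lceil64m/(\log m)^4\rceil$. By Lemma 1,
$$\mathbb P(|\tilde L-L|>w/2\mid X)\le2^{-(\log m)^2}.\tag{4}$$
This is smaller than any fixed negative power of $m$, and $m'=(1-o(1))m$ observations remain.

Let $h(x)=\sum_{|j|\le D}\hat h_je^{ijx}$ be a real trigonometric polynomial with $\sum_j|\hat h_j|\le C\log m$. Suppose $D\le(1-\varepsilon')m'$. Compute the statistics $g_j$ of Theorem 2, with parameter $\varepsilon'$, from the remaining observations, and put
$$G_h(t)=\mathrm{Re}\sum_{|j|\le D}\hat h_je^{-ijt}g_j .$$
Given $X$, this statistic is independent of $\tilde L$. By Theorem 2 and Minkowski's inequality,
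$$\mathbb E[G_h(t)|X]=h(L-t)+O(e^{-cm}),\qquad\mathbb E[G_h(t)^2|X]\le C(\log m)^2e^{(1+\varepsilon')m'I(D/m')}.\tag{5}$$

### B.2 Proof of Part (a)

Choose $\eta\in(0,1)$ with $1/(1-\eta)<1+\varepsilon$. Put $D=\lfloor(1-\eta)N\rfloor$ and $\varepsilon'=\eta/4$. For large $m$ we have $D/m'\le(1-\eta/2)N/m$. By convexity, the exponent in (5) is at most $(1-\eta/4)mI(N/m)$.

We use Selberg's theorem (Vaaler 1985; Montgomery 1994, Chapter 1). For every arc of $\mathbb R/2\pi\mathbb Z$, there are real trigonometric polynomials $h_-$ and $h_+$ of degree at most $D$ such that:

- $h_-$ lies below the indicator of the open arc;
- $h_+$ lies above the indicator of the closed arc;
- each is at $L^1$ distance $2\pi/(D+1)$ from the indicator.

Take the arc $[-\pi,0]$, and average each polynomial with its reflection under $x\mapsto-\pi-x$. The reflection preserves the arc and exchanges $[-\pi/2,\pi/2]$ with the other half of the circle. Hence
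$$\int_{-\pi/2}^{\pi/2}|h_\pm(x)-\mathbb I\{x\le0\}|\,dx=\frac\pi{D+1}.\tag{6}$$
The Fourier coefficients of $h_\pm$ are within $1/(D+1)$ of those of the indicator, so their absolute sum is $O(\log m)$.

Put $\tau=1/(D\log m)$, so that $\tau/w\to0$. Define
$$U_\pm(t)=\begin{cases}G_{h_\pm}(t)\pm\tau/w,&|\tilde L-t|\le w,\\ \mathbb I\{\tilde L\le t\},&|\tilde L-t|>w,\end{cases}\qquad B(t)=\frac\tau w\,\mathbb P(|\tilde L-t|\le w).\tag{7}$$

*Means.* By (5), replacing $G_{h_\pm}(t)$ with $h_\pm(L-t)$ changes the mean by an exponentially small amount. Consider the event $|\tilde L-L|\le w/2$. In the second case of (7),
$$\mathbb I\{\tilde L\le t\}=\mathbb I\{L\le t\}=\mathbb I\{L<t\}.$$
In the first case, $|L-t|\le2w<1$, and so
$$h_-(L-t)\le\mathbb I\{L<t\}\le\mathbb I\{L\le t\}\le h_+(L-t).$$
Together with (4), this gives, uniformly over $\mathcal M_1$ and $t$,
$$\mathbb EU_+(t)\ge F(t)+B(t)-o(\tau),\qquad\mathbb EU_-(t)\le F(t-)-B(t)+o(\tau),\tag{8}$$
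$$|\mathbb EU_\pm(t)-F(t)|\le B(t)+\mathbb E\big[|h_\pm(L-t)-\mathbb I\{L\le t\}|\,\mathbb I\{|L-t|\le2w\}\big]+o(\tau).\tag{9}$$

*Variances.* Put $V=C(\log m)^2\exp\{(1-\eta/4)mI(N/m)\}$. By (5) and conditional independence,
$$\mathbb EU_\pm(t)^2\le1+VwB(t)/\tau .$$
Take $b=\lceil64\tau^{-2}\max\{1,Vw\}\rceil$. Then
$$\frac{16}b\,\mathbb EU_\pm(t)^2\le\frac{\tau^2}4+\tau B(t)\le\Big(\frac\tau2+B(t)\Big)^2 .$$
Let $\hat U_\pm(t)$ be the median of $\lfloor n/b\rfloor$ block means across scenarios. Let $\mathcal T=\{j/m^2:|j|\le m^3\}$, and let $\mathcal E$ be the event that
$$|\hat U_\pm(t)-\mathbb EU_\pm(t)|\le\tau/2+B(t)\quad\text{for both signs and all }t\in\mathcal T .$$
Lemma 1 gives $\mathbb P(\mathcal E^c)\le2|\mathcal T|\,2^{-\lfloor n/b\rfloor}$.

By (1) and (3),
$$b\le(\log n)^C\max\{m,\ \sqrt m\,e^{(1-\eta/4)\ell}\}\le(\log n)^C\max\{n^{1/(1+a)},\ n^{1-\eta/8}\}.$$
Thus $\mathbb P(\mathcal E^c)\le e^{-n^c}$. Once $n\ge4^m\sqrt m$, the block size $b$ does not depend on $n$, so this probability decays exponentially in $n$ for fixed $m$.

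*The interval.* Let $J=[J_-,J_+]$, where
$$J_-=\max\{t\in\mathcal T:\hat U_+(t)<\alpha-\tau\},\qquad J_+=\min\{t\in\mathcal T:\hat U_-(t)>\alpha+\tau\}.$$
Here $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

We have $F(t)\ge\alpha$ for $t\ge v$, and $F(t-)\le\alpha$ for $t\le v$. So (8) implies $J_-<v<J_+$ on $\mathcal E$. This proves coverage over all of $\mathcal M_1$.

Now fix a regular model. Let $t$ be the first grid point not below $v-(1+\varepsilon)\pi/N$. For large $m$, it is within $m^{-2}$ of that value, so
$$F(t)=\alpha-(1+\varepsilon+o(1))f(v)\pi/N .$$
By (4), $\mathbb P(|\tilde L-t|\le w)=O(w)$, and hence $B(t)=O(\tau)=o(1/N)$. By (6) and continuity of $f$ at $v$, the expectation in (9) is at most $(f(v)+o(1))\pi/(D+1)$. Therefore, on $\mathcal E$,
$$\hat U_+(t)\le\alpha-\Big(1+\varepsilon-\frac1{1-\eta}+o(1)\Big)\frac{\pi f(v)}N<\alpha-\tau .$$
Thus $J_-\ge t$. The same argument with $U_-$ gives $J_+\le v+(1+\varepsilon)\pi/N$. □

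### B.3 Proof of Part (b)

Take the model of Section 4.1. We change the density of $\Theta$ from $1/\pi$ to $(1+u)/\pi$, for a function $u$ constructed as follows.

Put $x_0=(1-\varepsilon/2)\pi$. There is a real trigonometric polynomial
$$H(x)=\sum_{j=1}^{j_0}(a_j\sin jx+b_j\cos jx)\quad\text{with}\quad\min H'>-1,\qquad H(x_0)<-x_0 .$$
Indeed, the Fejér means of $2\sum_{j\ge1}\sin(jx)/j$ have derivative at least $-1$, and they converge to $\pi-x$ on $(0,2\pi)$. Take one of high order, translate it, and multiply it by a constant slightly below one.

Let $R$ be an even integer with $R\sim(1+\varepsilon/4)N$, and let $r=\lceil\sqrt m\rceil$. By (3), $r/R\to0$. Define
$$\chi(\theta)=\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^2,\qquad\Psi(\theta)=\frac{\chi(\theta)}R\sum_{j=1}^{j_0}\big[a_j\sin(jR\theta)+b_j\cos((jR+1)\theta)\big],\qquad u=\Psi'.$$
The function $\chi$ is a trigonometric polynomial of degree $2r-2$ and period $\pi$. On $[-\pi/2,\pi/2]$ it satisfies
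$$0\le\chi\le1,\qquad\int\chi=\pi/r,\qquad|\theta|\chi(\theta)\le\pi/(2r).$$
Bernstein's inequality gives $\|\chi'\|\le2r\|\chi\|$ in both the uniform and $L^2$ norms. Hence, on this interval,
$$u(\theta)=\chi(\theta)H'(R\theta)+o(1)\ \text{ uniformly},\qquad\|u\|_2^2\le C/\sqrt m .\tag{10}$$

*The new model is regular and has a different VaR.* Since $R$ is even, $\Psi(\pi-\theta)=-\Psi(\theta)$. In particular $\Psi(\pm\pi/2)=0$, so $u$ integrates to zero over $[-\pi/2,\pi/2]$. By (10), $1+u$ is positive for large $m$. The new model is therefore regular.

The distribution function of $\Theta$ is now $\frac12+(\theta+\Psi(\theta))/\pi$. At $\theta_0=x_0/R$,
$$R(\theta_0+\Psi(\theta_0))\to x_0+H(x_0)<0 .$$
So the median of $\Theta$ exceeds $\theta_0$. For large $m$, the new VaR exceeds $\sin\theta_0>(1-\varepsilon)\pi/N$.

*The data barely change.* Because $u(\pi-\theta)=u(\theta)$, the trigonometric polynomial $u$ is a polynomial in $\sin\theta$. All its frequencies are at least $k=R-2r+2$ in absolute value. It is therefore orthogonal on $[-\pi/2,\pi/2]$ to every polynomial in $\sin\theta$ of degree less than $k$.

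Under the original model, $p=(1+\sin\Theta)/2$ is Beta$(\frac12,\frac12)$, so Lemma 4 applies with $K=2$ and $\beta=1/2$. The observations of a scenario reveal its mixture component. The likelihood ratio of the new model to the original is $1+Tu$ on the component with $Y=\pm1$, and it is one elsewhere. The chi-squared divergence per scenario is thus
$$\rho\|Tu\|_2^2\le s_k^2\|u\|_2^2\le Cs_k^2/\sqrt m .$$

For large $m$ we have $k-1\ge(1+\varepsilon/5)N$. If $k>m$, the divergence is zero, and this includes the case $N=m$. Otherwise $mI(N/m)=\ell$, and Lemma 4(b) with convexity gives $s_k^2\le e^{-(1+\varepsilon/5)\ell}$. Then $n$ times the divergence is at most $Ce^{-\varepsilon\ell/5}$, which tends to zero. In both cases, the total variation distance between the laws of the full arrays tends to zero.

Replacing $u(\theta)$ by $u(-\theta)$ gives a second regular model with the same bound and with VaR below $-(1-\varepsilon)\pi/N$. Under the original model, $J$ contains each of the two alternative VaRs with probability at least $1-\delta-o(1)$. It contains both, and hence the segment between them, with probability at least $1-2\delta-o(1)$. □

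## C PROOF OF THEOREM 3

*Part (a).* Fix a real, even Schwartz function $\Phi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Then $\int\Phi=1$, and all moments of $\Phi$ of positive order vanish. With $D=\lfloor m/2\rfloor$, put
$$h(x)=\int\mathbb I\{x-y/D\in[-\pi,0]+2\pi\mathbb Z\}\Phi(y)\,dy,\qquad h_0(x)=\int\mathbb I\{x\le y/D\}\Phi(y)\,dy .$$
The function $h$ is a trigonometric polynomial of degree at most $D$, and its coefficients have absolute sum $O(\log m)$. Since $\Phi$ decays rapidly and $Dw\ge\sqrt m$ for large $m$,
$$h(x)=h_0(x)+O(m^{-s})\ \text{ for }|x|\le1,\qquad h_0(x)=\mathbb I\{x\le0\}+O(m^{-s})\ \text{ for }|x|\ge w/2 .$$

Let $U(t)=G_h(t)$ if $|\tilde L-t|\le w$, and $U(t)=\mathbb I\{\tilde L\le t\}$ otherwise. Here we use Section B.1 with $\varepsilon'=1/4$. By (4), (5) and the last display, uniformly in $t$,
$$\mathbb EU(t)=\mathbb Eh_0(L-t)+O(m^{-s})=\int F(t+y/D)\Phi(y)\,dy+O(m^{-s}).$$
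This converges to $F(t)$ uniformly, because $F$ is uniformly continuous. For $t$ near $v$, Taylor's theorem and the vanishing moments show that it equals $F(t)+O(m^{-s})$. Since $f$ is bounded below near $v$, there is a constant $C_1$ such that, for all large $m$,
$$\mathbb EU(t)\le\alpha-m^{-s}\ \text{ if }t\le v-C_1m^{-s},\qquad\mathbb EU(t)\ge\alpha+m^{-s}\ \text{ if }t\ge v+C_1m^{-s}.$$

Let $\bar U(t)$ be the average of $U(t)$ over the $n$ scenarios. Define
$$\tilde v=\Delta\min\{j:|j|\le n,\ \bar U((j+\tfrac12)\Delta)\ge\alpha\},$$
with $\tilde v=n\Delta$ if the set is empty.

Fix a large $m$ with $C_1m^{-s}\le d$. The statistic $U(t)$ is bounded uniformly in $t$. By Hoeffding's inequality, every tested boundary other than $v$ itself is placed on the correct side of $v$, except with probability $O(ne^{-cn})$, where $c$ now depends on $m$. On that event $\tilde v\in Q^\Delta$ for large $n$. The squared error is always $O(n^2)$, which proves the claim.

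*Part (b).* Let $R\in\{m+1,m+2\}$ be odd. In the model of Section 4.1, give $\Theta$ the two densities
$$\frac1\pi\Big(1\pm\frac12R^{1-s}\sin R\theta\Big).$$
The function $\sin R\theta$ is invariant under $\theta\mapsto\pi-\theta$. It is therefore orthogonal on $[-\pi/2,\pi/2]$ to every polynomial in $\sin\theta$ of degree at most $m$. So the two models give the data the same law for every $n$.

The distribution functions of $\Theta$ are
$$\frac12+\frac1\pi\Big(\theta\mp\frac12R^{-s}\cos R\theta\Big).$$
Their medians solve $\theta=\pm\frac12R^{-s}\cos R\theta$. Hence the medians have opposite signs, and their magnitudes lie between $\frac12R^{-s}\cos\frac12$ and $\frac12R^{-s}$.

On $[-\frac12,\frac12]$, both loss densities are at least $\rho/(2\pi)$, and the first $s$ derivatives of $F$ are bounded uniformly in $m$. Finally, add $\Delta/2$ to $Y$ in both models. For large $m$, the indifference sets become $\{\Delta\}$ and $\{0\}$, and $d\ge cm^{-s}$ in each model. □
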